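# A short proof of the finite-time second law under continuous measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taghvaei, Movilla Miangolarra, Fu, Chen and Georgiou bounded the work needed to steer a continuously observed overdamped particle in terms of free energy, information and Wasserstein distance. Their proof tracks the entropy of the nonlinear filter. We obtain the same bound from one change of variables and Jensen's inequality, with no evolution equation for any density. The idea is to regard the actual trajectory as produced by an inverted potential and a sensor that ignores the particle. The proof holds in any dimension. It assumes that the force and its spatial derivative are continuous apart from finitely many jumps in time, that the observed signal has finite mean energy, and that the terms of the bound are finite.

## I. Introduction

The second law of thermodynamics sets a price on changing the state of a system held at temperature $T$: the mean work $\mathcal W$ must cover the increase $\Delta\mathcal F$ in free energy. Maxwell's demon shows that an observer can pay less, and the study of this discount led to the view of information as a physical resource [1].

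Stochastic thermodynamics [2] has supplied two corrections to the price. A controller that acquires information $\mathcal I$ saves at most $k_BT\mathcal I$ [3]–[5]. An overdamped transition completed in time $t_f$ costs an extra amount, governed by the Wasserstein distance $\mathrm W_2$ between its endpoints [6], [7]. The main result of Taghvaei et al. [8, Sec. V] combines the two for feedback based on continuous nonlinear measurements:

$$\boxed{\mathcal W\ \ge\ \Delta\mathcal F+\frac{\gamma}{t_f}\mathrm W_2^2-k_BT\,(\mathcal I-\mathcal I_f)}$$

Here $\gamma$ is the viscosity coefficient, and $\mathcal I_f$ is the information that the record holds about the final position.

The proof in [8] is the only one of this bound known to us. It starts from the Kushner–Stratonovich equation, a stochastic partial differential equation for the posterior density. It then computes the Itô differential of the posterior's free energy, a calculation of the kind introduced by Mayer-Wolf and Zakai [9]. Finally, it averages a velocity field built from the logarithmic gradient of the posterior, verifies a continuity equation for the average, and invokes the Benamou–Brenier theorem. Related transport bounds for bipartite Markov systems [10], [11] also work with evolving densities.

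The proof given here needs none of these steps. We rewrite the equations of motion with the potential inverted and the sensor disconnected, and absorb the difference into the noise. For a fixed path of the new noise, the final position is an injective function of the initial one. The Jacobian of this function, multiplied by the Girsanov weight of the new noise, contains the heat, the information and the transport cost. Densities appear only at the two endpoints and are never differentiated, so no regularity theory for the filter is required.

The ingredients have precedents. Deducing a second law from an exponential average is the method of Jarzynski [12] and Seifert [13], extended to feedback in [3], [4], [14], [15]. Auxiliary dynamics with reversed friction were used for underdamped particles in [14], [16], and auxiliary forces were used to bound currents in [17]. Weighing volume expansion against information underlies data-rate theorems in control [18]. Testing transport costs with Hamilton–Jacobi solutions is standard [19], [20]. Our contribution is the auxiliary system (10) below, which yields the whole bound at once.

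Section II collects three classical tools, and Section III specifies the model. Section IV states and proves the bound, and Section V closes with a brief discussion.

## II. Preliminaries on mass transport and changes of variables

Time integrals without limits run over $[0,t_f]$, and $\nabla^2$ denotes the Laplacian.

### A. Optimal mass transport

For probability measures $p,q$ on $\mathbb R^d$, let $\mathrm W_2^2(p,q)$ be the infimum of the mean of $|x-y|^2$ over their couplings. Kantorovich duality [21, Thm. 1.3] states that $\mathrm W_2^2(p,q)/t_f$ is the supremum of $\int b\,dq-\int a\,dp$ over bounded continuous $a,b$ satisfying $b(y)-a(x)\le|x-y|^2/t_f$.

Call a smooth function $\varphi$ on $[0,t_f]\times\mathbb R^d$ *admissible* if $\varphi$ and $\nabla\varphi$ are bounded and

$$\partial_t\varphi+\tfrac14|\nabla\varphi|^2\le0. \tag{1}$$

**Proposition II.1.** *For all $p,q$,*

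$$\frac{\mathrm W_2^2(p,q)}{t_f}\le\sup_{\varphi\text{ admissible}}\left\{\int\varphi(t_f,\cdot)\,dq-\int\varphi(0,\cdot)\,dp\right\}. \tag{2}$$

*Proof.* Given $a,b$ as above, the Hopf–Lax function $\psi(t,y)=\inf_x\{a(x)+|x-y|^2/t\}$ is bounded and continuous for $t>0$. It satisfies $\psi(t,\cdot)\le a$ and $\psi(t_f,\cdot)\ge b$. Since $|w+rv|^2/(t+r)\le|w|^2/t+r|v|^2$,

$$\psi(t+r,y+rv)\le\psi(t,y)+r|v|^2\qquad(r>0,\ v\in\mathbb R^d).$$

Mollify $\psi$ in $(t,y)$, using only forward shifts in time. The result $\varphi$ is smooth for $t\ge0$, is bounded with bounded gradient, and inherits this inequality. Differentiating at $r=0$ and choosing $v=\nabla\varphi/2$ gives (1). As the mollifier shrinks, $\varphi(t_f,\cdot)\to\psi(t_f,\cdot)\ge b$ and $\limsup\varphi(0,\cdot)\le a$, with a uniform bound. Fatou's lemma gives (2). ∎

### B. Change of noise

**Proposition II.2.** *Let $\beta$ be a Brownian motion for a filtration $(\mathcal G_t)$, let $\theta$ be $\mathcal G_0$-measurable, and let $u$ be progressively measurable with $\int|u|^2dt<\infty$ almost surely. Put*

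$$S_t=\beta_t+\int_0^tu_r\,dr,\qquad M=\exp\left(-\int u\cdot d\beta-\frac12\int|u|^2dt\right).$$

*Then, for every measurable $f\ge0$,*

$$\mathbb E[Mf(\theta,S)]\le\mathbb E[f(\theta,\beta)]. \tag{3}$$

*Proof.* If $\int|u|^2dt$ is bounded, Girsanov's theorem [22, Sec. 3.5] makes $S$ a $(\mathcal G_t)$-Brownian motion under $M\,d\mathbb P$ and leaves the law of $\theta$ unchanged. Then (3) is an equality. In general, switch $u$ off when $\int_0^t|u|^2dr$ reaches $n$. This proves (3) with its left side restricted to the event $\{\int|u|^2dt<n\}$. Let $n\to\infty$. ∎

### C. Liouville's formula

Let a vector field $c(t,x)$ and its $x$-derivative be continuous, apart from finitely many jumps in time. For a continuous path $y$ with $y_0=0$, consider

$$x_t=x+\int_0^tc(r,x_r)\,dr+y_t .$$

This is an ordinary differential equation for $x_t-y_t$. By [23, Ch. V], the initial points $x$ whose solution exists up to $t_f$ form an open set. On this set the map $x\mapsto x_{t_f}$ is injective and $C^1$, with Jacobian determinant

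$$\exp\int(\nabla\cdot c)(t,x_t)\,dt. \tag{4}$$

## III. Stochastic thermodynamic model

We use the model of [8], with the particle in $\mathbb R^d$. Its position and the measurement record are continuous adapted processes on $[0,t_f]$ that satisfy

$$\gamma\,dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2\gamma k_BT}\,dB_t,\qquad X_0\sim p_0, \tag{5}$$

$$dZ_t=h(X_t)\,dt+\sigma_v\,dV_t,\qquad Z_0=0. \tag{6}$$

The pair $(B,V)$ is a standard Brownian motion for the underlying filtration, and is therefore independent of $X_0$. We write $X$ and $Z$ for the entire paths. The potential $U=U^Z$ is a measurable function of the record and depends at time $t$ only on $Z_{0:t}$. It starts at a fixed function $U_0$ and ends at a fixed function $U_f$. Jumps are permitted, including at the two ends.

The work $W$ is $\int\partial_tU(t,X_t)\,dt$ plus the energy changes at the jumps of $U$. For a field $\psi$ evaluated along the trajectory, write

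$$\int\nabla\psi\circ dX:=\int\nabla\psi\cdot dX+\frac{k_BT}{\gamma}\int\nabla^2\psi\,dt .$$

Itô's formula gives the first law,

$$W=U_f(X_{t_f})-U_0(X_0)-\int\nabla U\circ dX. \tag{7}$$

We use no other property of $W$. If $U$ is not continuously differentiable in time between jumps, as when it follows a Kalman estimate, (7) serves as the definition. In [8] the integrand $\partial_tU$ is first conditioned on $Z_{0:t}$, which leaves the mean work $\mathcal W=\mathbb E[W]$ unchanged.

Let $\mathcal H$ denote differential entropy, and let $\pi(\cdot|Z)$ be the conditional density of $X_{t_f}$ given $Z$. Thus $\mathcal H(X_{t_f}|Z)=-\mathbb E\log\pi(X_{t_f}|Z)$. The free energy difference and the final information are

$$\Delta\mathcal F=\mathbb E[U_f(X_{t_f})-U_0(X_0)]-k_BT\big(\mathcal H(X_{t_f})-\mathcal H(X_0)\big),$$

$$\mathcal I(X_{t_f};Z)=\mathcal H(X_{t_f})-\mathcal H(X_{t_f}|Z).$$

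With $\hat h_t=\mathbb E[h(X_t)\mid Z_{0:t}]$, the acquired information is

$$\mathcal I=\frac1{2\sigma_v^2}\,\mathbb E\int|h(X_t)-\hat h_t|^2dt. \tag{8}$$

Regularity conditions are left implicit in [8]. We use the following, which give meaning to the quantities above.

* **(A1)** Almost surely, the gradient and Hessian of $U$ in $x$ are continuous in $(t,x)$, apart from finitely many jumps in time.
* **(A2)** The variables $W$, $U_0(X_0)$, $U_f(X_{t_f})$ and $\int|h(X_t)|^2dt$ are integrable. The entropies $\mathcal H(X_0)$, $\mathcal H(X_{t_f})$ and $\mathcal H(X_{t_f}|Z)$ exist and are finite.

After redefining $U^z$ on a null set of records $z$, we may suppose that (A1) holds for every record.

## IV. Continuous measurements

**Proposition IV.1** (the bound of [8, Sec. V]). *For the system (5)–(6), under (A1)–(A2),*

$$\boxed{\mathcal W\ \ge\ \Delta\mathcal F+\frac{\gamma}{t_f}\mathrm W_2^2(p_{X_0},p_{X_{t_f}})-k_BT\big(\mathcal I-\mathcal I(X_{t_f};Z)\big)} \tag{9}$$

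**Remark IV.1.** In [8], the quantity (8) is identified with the mutual information $\mathcal I(X;Z)$ between the paths, following Duncan [24]. Under feedback it is a directed information [25], and the two can differ. We check in Section IV-A that $\mathcal I\le\mathcal I(X;Z)$. Hence (9) gives the bound under either reading.

*Proof.* Measure length in units of $\sqrt{k_BT/\gamma}$, energy in units of $k_BT$, and $Z$ and $h$ in units of $\sigma_v$. We may then take $\gamma=k_BT=\sigma_v=1$.

Fix an admissible $\varphi$ and a square-integrable step process $g$, of the form $g_t=g_j(Z_{0:t_j})$ on the intervals $(t_j,t_{j+1}]$ of a finite partition. Define a new noise $S=(\tilde B,\tilde V)$, starting at zero, by

$$dX_t=\nabla(U+\varphi)\,dt+\sqrt2\,d\tilde B_t,\qquad dZ_t=g_t\,dt+d\tilde V_t. \tag{10}$$

Comparison with (5)–(6) shows that $S$ has the form in Proposition II.2, with

$$\beta=(B,V),\qquad u=\Big(-\sqrt2\,\nabla U-\tfrac1{\sqrt2}\nabla\varphi,\ \ h-g\Big).$$

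Let $M$ be the corresponding weight.

*Step 1: change variables.* Drive (10) by an arbitrary continuous path $s$ in place of $S$. The second equation does not involve the particle, and it determines a record $z(s)$ one interval at a time. This fixes the potential. By Section II-C, the first equation then sends the initial position to the final one by an injective map $\Phi_s$, with Jacobian $J_s$. Set

$$f(x,s)=\frac{\pi\big(\Phi_s(x)\,\big|\,z(s)\big)\,J_s(x)}{p_0(x)},$$

with $f=0$ where $\Phi_s$ is undefined or $p_0$ vanishes. The substitution $y=\Phi_s(x)$ gives $\int f(x,s)p_0(x)\,dx\le1$ for every $s$, so $\mathbb E f(X_0,\beta)\le1$. Since $z(S)=Z$ and $\Phi_S(X_0)=X_{t_f}$, (3) and (4) yield

$$\mathbb E\left[MJ\,\frac{\pi(X_{t_f}|Z)}{p_0(X_0)}\right]\le1,\qquad J=\exp\int\nabla^2(U+\varphi)\,dt. \tag{11}$$

*Step 2: expand the square.* The variable $N=\frac1{\sqrt2}\int\nabla\varphi\cdot dB+\int(h-g)\cdot dV$ has mean zero, because its integrands are square-integrable. Expanding $|u|^2$ and using $dX=-\nabla U\,dt+\sqrt2\,dB$, we find

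$$\begin{aligned}
\log(MJ)&=\int\nabla(U+\varphi)\cdot\big(\sqrt2\,dB-\nabla U\,dt\big)+\int\nabla^2(U+\varphi)\,dt\\
&\qquad-\frac14\int|\nabla\varphi|^2dt-\frac12\int|h-g|^2dt-N\\
&=\int\nabla(U+\varphi)\circ dX-\frac14\int|\nabla\varphi|^2dt-\frac12\int|h-g|^2dt-N.
\end{aligned}$$

By (1), $-\frac14|\nabla\varphi|^2\ge\partial_t\varphi$. The first law (7) and Itô's formula for $\varphi$ therefore give

$$\begin{aligned}
\log(MJ)\ge{}&U_f(X_{t_f})-U_0(X_0)-W\\
&+\varphi(t_f,X_{t_f})-\varphi(0,X_0)-\frac12\int|h-g|^2dt-N.
\end{aligned} \tag{12}$$

*Step 3: apply Jensen's inequality.* Insert (12) into (11). Every term in the resulting exponent is integrable by (A2), so the exponent has nonpositive mean:

$$\begin{aligned}
\mathcal W\ge{}&\mathbb E[U_f(X_{t_f})-U_0(X_0)]+\mathcal H(X_0)-\mathcal H(X_{t_f}|Z)\\
&+\mathbb E[\varphi(t_f,X_{t_f})-\varphi(0,X_0)]-\frac12\,\mathbb E\int|h-g|^2dt.
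\end{aligned}$$

The first line on the right equals $\Delta\mathcal F+\mathcal I(X_{t_f};Z)$. By (2), the supremum over $\varphi$ supplies the Wasserstein term. Finally, on each interval of a uniform partition let $g$ be the average of $\hat h$ over the preceding interval, with $g=0$ on the first. As the mesh shrinks, $g\to\hat h$ in $L^2(dt\otimes d\mathbb P)$, and the last term tends to $-\mathcal I$. ∎

**Remark IV.2.** Step 1 has a simple interpretation. An observer of $S$ knows the record and sees a deterministic flow, which changes the conditional entropy of the particle by $\mathbb E\log J$. What this observer learns about $X_0$ arrives through a Gaussian channel with feedback, so it is at most $\frac12\mathbb E\int|u|^2dt$ [26]. Inverting the potential is the choice that makes the heat appear in the difference of these two quantities.

### A. The information terms

The proof of (9) is complete. Here we justify Remark IV.1 and show that one of the assumptions is redundant. We keep the units of the proof and use the Donsker–Varadhan formula [27, Sec. 1.4] for Shannon's mutual information,

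$$\mathcal I(A;Z)=\sup_k\big\{\mathbb E\,k(A,Z)-\log\mathbb E_\otimes e^{k}\big\}. \tag{13}$$

The expectation $\mathbb E_\otimes$ is under the product of the marginal laws. The supremum may be taken over bounded $k$ or over all $k$ integrable under the joint law.

*Comparison of $\mathcal I$ with $\mathcal I(X;Z)$.* The innovation $\xi_t=Z_t-\int_0^t\hat h_r\,dr$ is a Brownian motion in the filtration of $Z$ [28, Thm. 7.12]. Let $a$ be a bounded step process adapted to $(X,Z)$, and put $k=\int a\cdot d\xi-\frac12\int|a|^2dt$. Under the product law we may freeze $X$, so $\mathbb E_\otimes e^k=1$. Under the joint law, $d\xi=(h-\hat h)\,dt+dV$. Thus (13) gives

$$\mathcal I(X;Z)\ge\mathbb E\int\Big(a\cdot(h-\hat h)-\tfrac12|a|^2\Big)dt.$$

Letting $a\to h-\hat h$ in $L^2$ proves $\mathcal I(X;Z)\ge\mathcal I$.

*The assumption on $\mathcal H(X_{t_f}|Z)$ can be dropped.* Inequality (11) holds for any measurable family of probability densities $\pi(\cdot|z)$. Take $\pi(x|z)\propto p_{X_{t_f}}(x)e^{k(x,z)}$ with $k$ bounded. In Step 3, the term $-\mathcal H(X_{t_f}|Z)$ is then replaced by

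$$\mathbb E\log\pi(X_{t_f}|Z)\ge-\mathcal H(X_{t_f})+\mathbb E\,k(X_{t_f},Z)-\log\mathbb E_\otimes e^k,$$

where the inequality is Jensen's. The supremum over $k$ gives (9), with $\mathcal I(X_{t_f};Z)$ defined by (13). In particular, this information is finite.

## V. Concluding remarks

Each part of the auxiliary system (10) accounts for one part of the bound. The inverted potential produces the heat, the added potential $\varphi$ produces the transport cost, and the disconnected sensor produces the acquired information. Setting $h=0$ with a prescribed potential recovers, under (A1)–(A2), the refined second law of [6].

The calculation in [8] also expresses the dissipation exactly through the velocity field of the posterior. We do not derive that identity, since the inequality does not need it. As a result, the proof requires no smoothness of $h$ or $p_0$ and no growth condition on the force.
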